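# Scalar Feedback Is a Universal Compressor: Zero-Order Federated Learning at the Uplink Cost of Any Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-order federated learning, each device uploads two scalars per round and never computes a gradient. The standard guarantees need a number of rounds that grows at least linearly with the model dimension, which cancels the saving. We show that the relevant quantity is the description length of a good model, and deduce that scalar feedback can imitate every other federated protocol on convex problems. Let the losses be nonnegative, smooth and strongly convex with condition number $\kappa$. If some protocol reaches loss $t$ with $B$ uplink bits, using any compression and any local computation, then a two-point method reaches loss $(1+\eta)t$ in $O(\kappa B/\eta^2)$ rounds. The method runs over an unknown noisy fading channel, and the bound is independent of the dimension, the number of devices and their heterogeneity. We prove that the order $\kappa B$ is optimal, even with exact function values. For Lipschitz convex losses we obtain the corresponding tight bound. We also show that the plain two-point update competes with every protocol whose guarantee survives rotations of the parameter space. Finally, universality fails by an exponential margin if convexity is replaced by gradient domination.

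**Keywords:** Federated learning, zero-order, communication complexity, description length.

## 1 Introduction

The uplink is the scarce resource in federated learning (FL). Many methods economize on it by computing a gradient and then describing it briefly, through quantization, sparsification or low-rank approximation (Alistarh et al., 2017; Stich et al., 2018; Vogels et al., 2019). Each exploits a different kind of structure.

Mhanna and Assaad (2024) proposed a more radical design, called 2P-ZOFL. A device sends one pilot and one difference of two losses. The signals add up over a fading channel that nobody estimates, and the server assembles a zero-order (ZO) gradient estimate from what it hears. In one of their experiments, a model with 197,602 parameters is trained with 4,000 scalars per device. They suggest that standard methods may be unable to match this saving.

Their theorems do not establish such a comparison. With vanishing step sizes, their bounds scale as $d^2N^2$ or $d^3N^3$ for $d$ parameters and $N$ devices. Better worst-case bounds would not settle the matter either, because a dependence on $d$ is unavoidable in the worst case (Duchi et al., 2015). Compression is useful on problems that are easier than the worst case. We therefore ask:

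*If some protocol can solve a problem with little communication, can scalar feedback solve it with little communication too?*

For convex problems the answer is yes, and we determine the overhead up to a constant factor.

### 1.1 Related Work

**Scalar Feedback.** Besides 2P-ZOFL, methods with scalar or one-bit uploads include DeComFL (Li et al., 2024), FedScalar (Rostami and Kia, 2024) and FeedSign (Cai et al., 2025). Limits on estimation and optimization over multiple-access channels were obtained by Lee et al. (2021) and Jha (2023). These concern worst cases over fixed problem classes.

**Dimension Dependence.** The factor $d$ can be reduced when the Hessian has small trace or effective rank (Malladi et al., 2023; Yue et al., 2023; Li et al., 2024), or under sparsity (Wang et al., 2018; Liu and Yang, 2021). Larsen et al. (2022) relate training in random subspaces to a Gaussian width of the sublevel sets. We allow dense gradients and Hessians of full effective rank, and require only that one good model have a short description.

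**Compressed Sensing.** The closest precedents concern signal recovery. Jalali and Maleki (2016) turn a compression code into a recovery algorithm for linear measurements. Jalal et al. (2021) prove that posterior sampling is nearly optimal for every prior. In our terms, these results treat the single objective $\|\theta-\theta^*\|^2$. We treat an unknown convex objective that is spread over many devices and observed through an unknown channel.

**Techniques.** Querying a median and reweighting goes back to Horstein (1963), and was extended to graphs by Emamjomeh-Zadeh and Kempe (2017). Our weight function and its exponential inequalities are those of Catoni (2012). Replacing messages by coin flips to obtain a prior is standard (see Feldman and Xiao, 2015), as is the majority selection rule of Nemirovski and Yudin (1983). Section 4.3 is related to perturbed-iterate analysis (Mania et al., 2017) and to Wasserstein analyses of Langevin methods (Durmus et al., 2019).

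### 1.2 Contribution

We keep the two-scalar uplink of 2P-ZOFL and change the server's update. The resulting algorithm, U-ZOFL, takes a prior distribution over models. Its number of rounds is proportional to the description length of the good models under that prior. Every protocol that uploads $B$ bits supplies a prior for which this length is $O(B)$ on all the instances it solves. Table 1 lists the consequences.

**Table 1:** Rounds of scalar feedback needed to match a protocol that reaches loss $t$ with $B$ bits, for a fixed channel and confidence level. Here $L$ is the smoothness constant and $G$ bounds the gradients. None of the upper bounds involves $d$ or $N$.

| Losses | Competing protocol | Loss reached | Rounds | Theorems |
|---|---|---|---|---|
| Strongly convex, smooth | arbitrary | $2t$ | $\Theta(\kappa B)$ | 10, 14 |
| Convex, smooth | output in a ball of radius $R$ | $2t$ | $O(BLR^2/t)$ | 9 |
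| Convex, Lipschitz | output in a ball of radius $R$ | $t+\epsilon$ | $\Theta(BG^2R^2/\epsilon^2)$ | 9, 14 |
| Convex, Lipschitz, a minimizer of norm at most $R$ | succeeds on all rotations | $t+\epsilon$ in mean | $O(BG^2R^2/\epsilon^2)$ by the plain update | 12, 13 |
| Gradient dominated, smooth | arbitrary | $t+$ a small constant | $\Omega(2^B)$ | 15 |

The first row is the main result. On well-conditioned convex problems, backpropagation, second-order information, local training and compression together save at most a constant factor of uplink over scalar feedback. In general the factor is $\kappa$, and no form of acceleration reduces it to $\sqrt\kappa$.

These are results about communication and device computation. The server stores a weight for each point in the support of the prior, so its own computation can be exponential in $B$. The update in the fourth row costs only $O(d)$ operations per round. We have not optimized constants.

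## 2 Federated Learning Framework

A server and $N$ devices minimize

$$F(\theta)=\frac1N\sum_{i=1}^N\mathbb E_\xi f_i(\theta,\xi),\qquad\theta\in\mathbb R^d.$$

We write $f$ for the random function $f_i(\cdot,\xi)$ with $i$ uniform, so that $F=\mathbb Ef$. The letters $c,C$ denote positive absolute constants, and logarithms are natural unless indicated.

**Assumption 1** *Every $f$ is convex and nonnegative and has an $L$-Lipschitz gradient, and $F$ is finite.*

A gradient step cannot make $f$ negative, so

$$\|\nabla f(\theta)\|^2\le 2Lf(\theta).\tag{1}$$

The next assumption is used only where stated. It holds, for instance, under $\ell_2$ regularization.

**Assumption 2** *Every $f$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.*

Our algorithms use only differences of losses, so each $f$ may be shifted to have infimum zero. If the losses share a minimizer, as Mhanna and Assaad (2024) assume of the local objectives, then $F$ becomes the optimality gap. We do not require a shared minimizer.

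In round $k$, device $i$ sends the pilot $1$ and then a scalar $x_{i,k}$. After normalization, the server receives

$$y_k=\frac1{\sqrt N}\sum_{i}(h_{i,k}+n_{i,k}),\qquad y'_k=\frac1{\sqrt N}\sum_i(h'_{i,k}x_{i,k}+n'_{i,k}).$$

The downlink is error-free.

**Assumption 3** *Each pair $(h_{i,k},h'_{i,k})$ is centered Gaussian with unit variances and known correlation $\rho\in(0,1]$. The noises are $\mathcal N(0,\sigma_n^2)$. All pairs, noises and data samples are mutually independent, and the channel coefficients are unknown to everyone.*

The channel enters our rates only through

$$\chi=(1+\sigma_n^2)^2/\rho^2 .$$

We compare against a very wide class of protocols.

**Definition 4** *A protocol may use unlimited local computation, interaction, shared randomness and downlink. The server learns about the instance only through the uplink. The protocol has cost $B$ in either of the following cases.*

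- *The server requests and receives at most $B$ bits in total.*
- *The server receives $T$ real samples, each the sum of a signal and fresh $\mathcal N(0,\sigma^2)$ noise. The expected signal power, averaged over the samples, is at most $\mathrm{snr}\cdot\sigma^2$, and $B=\frac T2\log_2(1+\mathrm{snr})$.*

*The protocol reaches loss $t$ on an instance if the server's output lies in $S_t=\{F\le t\}$ with probability at least $1/2$.*

For a probability measure $P$ on $\mathbb R^d$, called the prior, define the *description length*

$$D=\log\frac1{P(S_t)},\qquad\text{and put}\qquad D_\delta=D+2\log\frac4\delta\quad(0<\delta<1).$$

**Lemma 5** *For each protocol $\Pi$ of cost $B$ there is a prior $P_\Pi$, independent of the instance, such that $D\le2(B+1)$ whenever $\Pi$ reaches loss $t$.*

Proof: See Appendix A.1.

**Example 1** If $S_t$ contains a model with $m$ nonzero entries of $b$ bits each, the uniform prior on such models has $D\le m\log(ed/m)+mb$. If $\min F=0$ is attained within distance $R$ of the origin and $t\le LR^2/2$, the uniform prior on the ball of radius $2R$ has $D\le\frac d2\log(2LR^2/t)$. The familiar factor $d$ is therefore the description length under a prior with no structure.

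## 3 The U-ZOFL Algorithm

The server maintains a distribution $q_k$ over models and queries a center $\theta_k$ of it. It then favors the models that lie downhill according to the feedback. There are two modes. In both, a scale $s>0$ converts a difference quotient $\Delta$ into a transmitted symbol $x$.

**Linear mode.** The prior is supported in a ball of radius $R$, and

$$\theta_k=\int u\,q_k(du),\qquad a_k(u)=\frac{\theta_k-u}{2R},\qquad x=\frac\Delta s .$$

**Saturated mode.** The prior is arbitrary. With a parameter $r>0$ and the standard normal distribution function $\Phi$,

$$\theta_k=\arg\min_\theta\int\Big(\sqrt{r^2+\|\theta-u\|^2}-\|u\|\Big)q_k(du),\qquad a_k(u)=\frac{\theta_k-u}{\sqrt{r^2+\|\theta_k-u\|^2}},\qquad x=2\Phi\Big(\frac\Delta s\Big)-1 .$$

Here $\theta_k$ is a smoothed geometric median. It exists and is unique, because the minimized function is finite, strictly convex and coercive. In both modes,

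$$\|a_k(u)\|\le1\quad\text{on the support of }P,\qquad\int a_k\,dq_k=0.\tag{2}$$

Let $w(x)=1+x+x^2/2$, which is always positive.

> **Algorithm 1** U-ZOFL
>
> **Input:** a prior $q_0=P$, a mode, a step size $\alpha$, a scale $s$ and a spacing $\gamma$.
>
> **For** $k=0,\dots,K-1$:
> 1. The server broadcasts $\theta_k$ and a fresh direction $\omega_k\sim\mathcal N(0,I_d)$.
> 2. Device $i$ draws a sample and computes $\Delta_{i,k}=[f_i(\theta_k+\gamma\omega_k,\xi_{i,k})-f_i(\theta_k-\gamma\omega_k,\xi_{i,k})]/(2\gamma)$.
> 3. The devices send the pilot, followed by their symbols $x_{i,k}$.
> 4. The server forms $Y_k=y_ky'_k/\rho$ and $g_k=Y_k\omega_k$.
> 5. The server sets $q_{k+1}(du)\propto w\big(\alpha\langle g_k,a_k(u)\rangle\big)\,q_k(du)$.

### 3.1 Two-Point Gradient Estimator

Using the received pilot to resolve the unknown signs of the channel is the idea of Mhanna and Assaad (2024). They place it inside the perturbation, and we multiply by it afterwards. The two choices agree to first order in $\gamma$. Unlike their devices, ours rescale the difference before sending it, so that it does not vanish into the receiver noise.

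We state the upper bounds for $\gamma=0$, meaning $\Delta_{i,k}=\langle\omega_k,\nabla f_i(\theta_k,\xi_{i,k})\rangle$. The following lemma transfers them to actual differences without additional rounds.

**Lemma 6** *If $\sigma_n>0$, runs of $K$ rounds with spacings $\gamma$ and $0$ can be coupled so that their outputs differ with probability at most $KL\gamma d/(s\sigma_n)$.*

Proof: See Appendix A.2. On a noise-free channel, the server can add the noise itself.

Write $\mathbb E_k$ for the expectation given everything before round $k$, and $\mathbb E_f$ for the expectation over $f$ alone.

**Lemma 7** *For every fixed vector $a$ with $\|a\|\le1$:*

- *in the linear mode,*
$$\mathbb E_kg_k=\frac{\nabla F(\theta_k)}s,\qquad\mathbb E_k\langle g_k,a\rangle^2\le3\chi\Big(1+\frac{3\,\mathbb E_f\|\nabla f(\theta_k)\|^2}{s^2}\Big);$$
- *in the saturated mode,*
$$\mathbb E_kg_k=\sqrt{\frac2\pi}\;\mathbb E_f\frac{\nabla f(\theta_k)}{\sqrt{s^2+\|\nabla f(\theta_k)\|^2}},\qquad\mathbb E_k\langle g_k,a\rangle^2\le3\chi .$$

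Proof: See Appendix A.3.

The squared norm of $g_k$ is of order $d$, but its second moment in any single direction is dimension-free. The analysis of step 5 uses only such directional moments.

## 4 Convergence Analysis

Assumptions 1 and 3 hold throughout this section. Let $\nu_k$ denote the second-moment bound in Lemma 7.

**Lemma 8** *Suppose $D<\infty$ and let $Q=P(\cdot\mid S_t)$. In either mode, with probability at least $1-\delta/2$,*

$$\alpha\sum_{k<K}\int\langle\mathbb E_kg_k,a_k(u)\rangle\,Q(du)\le D_\delta+\alpha^2\sum_{k<K}\nu_k.\tag{3}$$

Proof: See Appendix B.

The left side is the first-order gain in log-weight of the good models. Their total weight starts at $e^{-D}$ and cannot exceed one. By (2), renormalization costs nothing to first order.

### 4.1 Convergence Rate with a Convex Objective Function

**Theorem 9** *Let $P$ be supported in a ball of radius $R$. Run the linear mode and output $\bar\theta=\frac1K\sum_{k<K}\theta_k$. Each statement below holds with probability at least $1-\delta/2$.*

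*(a) Suppose $\mathbb E_f\|\nabla f\|^2\le G^2$ on the ball. Take $s=G$ and $\alpha=\epsilon/(48\chi GR)$. Then*

$$K\ge192\,\chi\frac{G^2R^2}{\epsilon^2}D_\delta\quad\Longrightarrow\quad F(\bar\theta)\le t+\epsilon .$$

*(b) Let $t>0$ and $0<\eta\le1$. Take $s^2=8Lt$ and $\alpha=\eta t/(24\chi Rs)$. Then*

$$K\ge1536\,\chi\frac{LR^2}{t\eta^2}D_\delta\quad\Longrightarrow\quad F(\bar\theta)\le\frac1K\sum_{k<K}F(\theta_k)\le(1+\eta)t .$$

Proof: See Appendix C.1.

### 4.2 Convergence Rate with a Strongly Convex Objective Function

Under strong convexity, the prior can be arbitrary. Given a target $t>0$, set

$$s^2=8Lt,\qquad r^2=8t/\mu,$$

and run two phases of $K$ rounds each.

1. Run the saturated mode with $\alpha=1/(66\chi\sqrt\kappa)$. Select an iterate $\theta^\circ$ that has more than half of the iterates within distance $4r$.
2. Condition $P$ on the ball of radius $7r$ around $\theta^\circ$. Run the method of Theorem 9(b) with this prior, and output its average $\bar\theta$.

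If no such iterate exists, or the ball has zero prior mass, the output is arbitrary.

**Theorem 10** *Let Assumption 2 hold, let $P$ be any prior, and let $0<\eta\le1$. If*

$$K\ge C\,\frac{\chi\,\kappa\,D_\delta}{\eta^2},$$

*then $F(\bar\theta)\le(1+\eta)t$ with probability at least $1-\delta$. On the same event, the conditional expected transmit power, averaged over devices and rounds, is at most one.*

Proof: See Appendix C.2.

Far from the optimum, the descent direction and the direction to a good model have a cosine of order at least $\kappa^{-1/2}$. Saturating both the symbols and the displacements lets the algorithm use this angle without knowing the distance. Each such round adds order $1/(\chi\kappa)$ to the log-weight of the good models. This is why the bound contains no initial distance and no additional factor $\log(1/t)$.

None of the step sizes depends on $D$. Hence a single prior can compete with countably many protocols at once.

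**Corollary 11 (Universality)** *Let $\Pi_1,\Pi_2,\dots$ be any protocols, with costs $B_1,B_2,\dots$. There is one prior with the following property. For every $j$, and every instance satisfying Assumptions 1 and 2 on which $\Pi_j$ reaches loss $t>0$, the two-phase method reaches loss $(1+\eta)t$ with probability at least $1-\delta$ whenever*

$$K\ge C\,\frac{\chi\,\kappa}{\eta^2}\Big(B_j+\log\frac{2j}\delta\Big).$$

Proof: Take $P=\sum_jP_{\Pi_j}/(j(j+1))$. Lemma 5 gives $D\le2(B_j+1)+2\log(j+1)$, and Theorem 10 applies. ∎

In the same way, Lemma 5 and Theorem 9 give the second and third upper bounds in Table 1.

### 4.3 Convergence Rate of the Plain Update with a Fixed Step Size

We now return to the server update of 2P-ZOFL. The devices use linear symbols with $s=G$, and the server runs

$$\theta_0=0,\qquad\theta_{k+1}=\theta_k-\alpha g_k,\qquad\alpha=\frac\tau{\sqrt{12\chi K}},\tag{4}$$

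for some $\tau>0$. It outputs

$$\hat\theta=\frac1K\sum_{k<K}I_k\theta_k,\qquad I_k=\mathbf 1\Big\{\sum_{j<k}Y_j^2\le12\chi K\Big\}.$$

With probability at least $1-12/K$, this is the ordinary average. For $Z\sim\mathcal N(0,I_d)$, define

$$\Gamma(\tau)=\mathbb E\,\mathrm{dist}(\tau Z,S_t)^2 .$$

**Theorem 12** *Suppose every $f$ is $G$-Lipschitz and $S_t\neq\emptyset$. Then*

$$\mathbb EF(\hat\theta)\le t+13\,G\sqrt{\frac\chi K}\Big(\tau+\frac{\Gamma(\tau)}\tau\Big)\le t+26\,G\tau(D+1)\sqrt{\frac\chi K},$$

*where $D$ is the description length under the prior $\mathcal N(0,\tau^2I_d)$.*

Proof: See Appendix D.1.

The iterates typically wander a distance of order $\tau\sqrt d$, so comparing them with a fixed minimizer introduces the dimension. We compare them instead with a martingale that follows the same noise and always stays in $S_t$.

**Theorem 13** *Suppose in addition that $\mathrm{dist}(0,S_t)\le R$. Suppose some protocol of cost $B$ reaches loss $t$ on each rotated instance $f(U\,\cdot)$, for all orthogonal matrices $U$. Then there is a step size $\alpha\ge0$ for which (4) satisfies*

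$$\mathbb EF(\hat\theta)\le t+CGR\sqrt{\frac{\chi(B+1)}K}.$$

Proof: See Appendix D.2.

The competing protocol may output models of any norm here. The step size may depend on the instance.

## 5 Lower Bounds

In this section all devices hold the same function. An algorithm may query its exact values at arbitrary adaptively chosen points, and may use randomness. One round of two-point feedback can be simulated by two such queries. We state the results for optimality gaps, since subtracting the minimum changes no transmitted difference.

### 5.1 Optimality of the Overhead

**Theorem 14** *For every $\kappa\ge C$ and every integer $B\ge C\log\kappa$, there are a dimension $d$, a level $t>0$ and a family of smooth strongly convex functions with condition number at most $\kappa$ such that:*

*(i) a protocol that computes one gradient and uploads $B$ bits has gap at most $t$ on every member;*

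*(ii) every algorithm with at most $c\kappa B$ queries, on some member and with probability at least $3/4$, returns a point whose value exceeds the protocol's by at least $9t$.*

*Both statements also hold for a family of smooth convex $G$-Lipschitz functions, where the protocol's output has norm at most $R$ and $c\kappa\le G^2R^2/t^2\le C\kappa$.*

Proof: See Appendix E.1.

Thus Corollary 11, for fixed $\eta$, and Theorem 9(a) are optimal up to constants for a fixed channel. In the hard family, one must find the member of a random codebook that is best aligned with a hidden Gaussian vector. One gradient reveals this vector, while each value reveals only one linear measurement of it.

### 5.2 Gradient Dominated Objective Functions

**Theorem 15** *For every integer $B\geq 1$ there is a family of functions on $\mathbb R^d$, with $d=2^{B+1}$, satisfying*

$$\min F=0,\qquad\|\nabla^2F\|\le C,\qquad\|\nabla F\|^2\ge cF,$$

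*such that a protocol with $B$ bits always outputs the minimizer. Every algorithm with at most $2^B/200-1$ queries has gap at least $1/32$, on some member, with probability at least $3/4$.*

Proof: See Appendix E.2.

Gradient domination and strong convexity give the same rates in the analysis of Mhanna and Assaad (2024). For universality they behave very differently.

## 6 Conclusion

On convex problems, the cost of scalar feedback is governed by the description length of a good model. Consequently, two scalars per round over an unknown channel can match any federated protocol, with a tight overhead of order $\kappa$ under strong convexity. Two questions remain. One is which priors admit an efficient implementation at the server. The other is which non-convex models retain the property, since Theorem 15 shows that smoothness and gradient domination do not suffice.

## Appendix A. Protocols and the Gradient Estimate

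### A.1 Proof of Lemma 5

Let $Q_\Pi$ be the law of the protocol's output on the given instance.

In the digital case, let $P_\Pi$ be the law of the output when all uplink bits are replaced by fair coins. Given the server's randomness, every complete transcript has probability at least $2^{-B}$ under the coins. Hence $Q_\Pi\le2^BP_\Pi$, and $P_\Pi(S_t)\ge2^{-B-1}$.

In the analog case, replace the samples by independent $\mathcal N(0,\sigma^2(1+\mathrm{snr}))$ variables. Given the past and the server's randomness, each true sample has differential entropy at least $\frac12\log(2\pi e\sigma^2)$. The chain rule, the power bound and data processing give

$$\mathrm{KL}(Q_\Pi\|P_\Pi)\le\frac T2\log\big(2\pi\sigma^2(1+\mathrm{snr})\big)+\frac T2-\frac T2\log(2\pi e\sigma^2)=B\log2 .$$

Data processing for the indicator of $S_t$ gives $\mathrm{KL}(Q_\Pi\|P_\Pi)\ge Q_\Pi(S_t)D-\log2$. Therefore $D\le2(B+1)\log2$. ∎

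### A.2 Proof of Lemma 6

By smoothness, the difference quotient is within $L\gamma\|\omega_k\|^2/2$ of the directional derivative. Both maps $\Delta\mapsto x$ are $1/s$-Lipschitz.

Suppose the two runs agree before round $k$. Give them the same direction, samples, fading and pilot noise. The two versions of $y_k'$ are then Gaussian with variance $\sigma_n^2$. The coefficients $h'_{i,k}$ are independent standard normals, independent of the symbols. Hence the expected absolute difference of the two means is at most $L\gamma d/(2s)$.

The total variation distance between the two Gaussians is at most the difference of their means divided by $\sigma_n$. Couple them maximally and sum over the rounds. ∎

### A.3 Proof of Lemma 7

Drop the index $k$, and put $m_1=\frac1N\sum_ix_i$ and $m_2=\frac1N\sum_ix_i^2$. Given the past, the direction and the samples, $(y,y')$ is centered Gaussian. Its covariance is $\rho m_1$, and its variances are $1+\sigma_n^2$ and $m_2+\sigma_n^2$. Under this conditioning, Cauchy–Schwarz and the Gaussian moments give

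$$\mathbb EY=m_1,\qquad\mathbb EY^2\le3\chi\max(1,m_2),\qquad\mathbb EY^4\le105\chi^2\max(1,m_2)^2.\tag{5}$$

For the linear mode, use $\mathbb E[\omega\langle\omega,b\rangle]=b$ and $\mathbb E[\langle\omega,b\rangle^2\langle\omega,a\rangle^2]\le3\|a\|^2\|b\|^2$.

For the saturated mode, $m_2\le1$, which gives the second-moment bound. Gaussian integration by parts gives the mean:

$$\mathbb E\big[\omega\,(2\Phi(\langle\omega,b\rangle/s)-1)\big]=\frac{2b}s\,\mathbb E\,\Phi'(\langle\omega,b\rangle/s)=\sqrt{\frac2\pi}\,\frac b{\sqrt{s^2+\|b\|^2}}.\qquad∎$$

## Appendix B. Stochastic Noise

We prove Lemma 8. Put $X_k(u)=\alpha\langle g_k,a_k(u)\rangle$. By (2), the normalizing constant in step 5 is

$$A_k=\int w(X_k)\,dq_k=1+\frac12\int X_k^2\,dq_k .$$

We have

$$1\ge q_K(S_t)=e^{-D}\int\prod_{k<K}\frac{w(X_k)}{A_k}\,dQ .$$

Jensen's inequality therefore gives

$$\sum_{k<K}\int\log w(X_k)\,dQ\le D+\sum_{k<K}\log A_k.\tag{6}$$

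Since $\mathbb E_kA_k\le e^{\alpha^2\nu_k/2}$, the product $\prod_kA_ke^{-\alpha^2\nu_k/2}$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/4$,

$$\sum_{k<K}\log A_k\le\frac{\alpha^2}2\sum_{k<K}\nu_k+\log\frac4\delta.\tag{7}$$

Next, $w(x)w(-x)=1+x^4/4\ge1$. For each $u$ in the support of $P$, it follows that

$$\mathbb E_k\frac1{w(X_k(u))}\le\mathbb E_k\,w(-X_k(u))\le\exp\Big(-\mathbb E_kX_k(u)+\frac{\alpha^2\nu_k}2\Big).$$

Thus

$$\int\exp\Big(\sum_{k<K}\Big[\mathbb E_kX_k-\frac{\alpha^2\nu_k}2-\log w(X_k)\Big]\Big)\,dQ$$

has mean at most one. By the inequalities of Markov and Jensen, with probability at least $1-\delta/4$,

$$\sum_{k<K}\int\mathbb E_kX_k\,dQ\le\sum_{k<K}\int\log w(X_k)\,dQ+\frac{\alpha^2}2\sum_{k<K}\nu_k+\log\frac4\delta.\tag{8}$$

Combining (6), (7) and (8) proves (3). ∎

## Appendix C. Convergence of U-ZOFL

### C.1 Proof of Theorem 9

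The iterates stay in the ball. For $u\in S_t$, convexity gives $\langle\nabla F(\theta_k),\theta_k-u\rangle\ge F(\theta_k)-t$. Hence (3) implies

$$\frac\alpha{2Rs}\sum_{k<K}\big(F(\theta_k)-t\big)\le D_\delta+\alpha^2\sum_{k<K}\nu_k.\tag{9}$$

(a) Here $\nu_k\le12\chi$. By (9) and convexity,

$$F(\bar\theta)-t\le\frac{2RGD_\delta}{\alpha K}+24\chi\alpha RG=\frac{96\chi G^2R^2D_\delta}{\epsilon K}+\frac\epsilon2\le\epsilon .$$

(b) By (1), $\nu_k\le3\chi(1+F(\theta_k)/t)$. Put

$$\phi=\frac1{Kt}\sum_{k<K}F(\theta_k),\qquad\Lambda=\frac{2Rs}t .$$

Then $\Lambda^2=32LR^2/t$ and $\alpha=\eta/(12\chi\Lambda)$. Inequality (9) gives

$$\phi-1\le\frac{12\chi\Lambda^2D_\delta}{\eta K}+\frac\eta4(1+\phi)\le\frac\eta4+\frac\eta4(1+\phi).$$

Thus $(1-\eta/4)(\phi-1)\le3\eta/4$. Since $\eta\le1$, we obtain $\phi\le1+\eta$. ∎

### C.2 Proof of Theorem 10

**The drift in the first phase.** Fix $\theta$, $u$ and a realization of $f$. Set

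$$p=\frac{f(\theta)}{4t},\qquad z=\frac{\|\theta-u\|^2}{r^2},\qquad J=\sqrt{s^2+\|\nabla f(\theta)\|^2}\,\sqrt{r^2+\|\theta-u\|^2}.$$

Strong convexity gives

$$\langle\nabla f(\theta),\theta-u\rangle\ge4t(p+z)-f(u).$$

By (1), $\|\nabla f(\theta)\|^2\le s^2p$. Since $sr=8t\sqrt\kappa$,

$$8t\sqrt\kappa\le J\le8t\sqrt\kappa\,\sqrt{(1+p)(1+z)}\le8t\sqrt\kappa\,\Big(1+\frac{p+z}2\Big).$$

Use the upper bound on $J$ for the term $4t(p+z)\geq 0$, and the lower bound for the term $f(u)\ge0$. This yields

$$\frac{\langle\nabla f(\theta),\theta-u\rangle}J\ge\frac1{2\sqrt\kappa}\Big(\frac{2(p+z)}{2+p+z}-\frac{f(u)}{4t}\Big)\ge\frac1{2\sqrt\kappa}\Big(\frac{2z}{2+z}-\frac{f(u)}{4t}\Big).$$

The right side is linear in $f$, so averaging over $f$ needs no assumption on heterogeneity. For $u\in S_t$ and $\theta=\theta_k$, Lemma 7 gives

$$\langle\mathbb E_kg_k,a_k(u)\rangle\ge\frac1{\sqrt{2\pi\kappa}}\Big(\frac{2z}{2+z}-\frac14\Big).\tag{10}$$

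**Localization.** Let $\theta^*$ minimize $F$. Since $F(\theta^*)\ge0$, every $u\in S_t$ satisfies

$$\|u-\theta^*\|\le\sqrt{2t/\mu}=r/2 .$$

Call an iterate *far* if $\|\theta_k-\theta^*\|>2r$. For a far iterate we have $z>2$, so the bracket in (10) is at least $3/4$. For every iterate it is at least $-1/4$.

Suppose that at least half of the iterates are far. The brackets then average at least $1/4$. Since $4\sqrt{2\pi}<11$, the event of Lemma 8 implies

$$\frac{\alpha K}{11\sqrt\kappa}\le D_\delta+3\chi\alpha^2K .$$

With $\alpha=1/(66\chi\sqrt\kappa)$, this says $K\le1452\chi\kappa D_\delta$, contrary to the hypothesis.

Hence, with probability at least $1-\delta/2$, more than half of the iterates lie within $2r$ of $\theta^*$. Any of these is a valid choice of $\theta^\circ$. Conversely, every valid choice is within $4r$ of one of them, because two majorities intersect. Therefore $\|\theta^\circ-\theta^*\|\le6r$, and the ball of radius $7r$ around $\theta^\circ$ contains $S_t$.

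**The second phase.** Condition on a successful first phase. Restricting $P$ to the ball does not increase $D$. Apply Theorem 9(b) with $R=7r$, for which $LR^2/t=392\kappa$. This proves the loss bound, with total failure probability at most $\delta$.

**Power.** The pilots and the symbols of the first phase have magnitude at most one. In the second phase, the conditional expected power averaged over devices is $\mathbb E_f\|\nabla f(\theta_k)\|^2/s^2\le F(\theta_k)/(4t)$. By Theorem 9(b), its average over the rounds is at most $1/2$. ∎

## Appendix D. Convergence of the Plain Update

Talagrand's (1996) inequality states that $W_2^2(Q,P)\le2\tau^2\,\mathrm{KL}(Q\|P)$ for $P=\mathcal N(0,\tau^2I_d)$ and every probability measure $Q$. Here $W_2$ is the quadratic Wasserstein distance. Taking $Q=P(\cdot\mid A)$ gives

$$\mathbb E\,\mathrm{dist}(\tau Z,A)^2\le2\tau^2\log\frac1{\mathbb P(\tau Z\in A)}.\tag{11}$$

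### D.1 Proof of Theorem 12

The second inequality follows from (11), so we prove the first. We have $\mathbb E_km_2\le1$ and $\mathbb E_km_2^2\le3$. By (5),

$$\mathbb E_kY_k^2\le6\chi,\qquad\mathbb E_kY_k^4\le420\chi^2 .$$

Chebyshev's inequality for the martingale $\sum_k(Y_k^2-\mathbb E_kY_k^2)$ gives $\mathbb P(I_K=0)\le12/K$.

**Splitting the estimator.** Write $Y_k=\langle\omega_k,b_k\rangle+\varepsilon_k$, where

$$b_k=\frac{y_k}{\rho G\sqrt N}\sum_ih'_{i,k}\nabla f_i(\theta_k,\xi_{i,k}),\qquad\varepsilon_k=\frac{y_k}{\rho\sqrt N}\sum_in'_{i,k}.$$

The direction $\omega_k$ is independent of the past and of $(b_k,\varepsilon_k)$. Let $\hat b_k=b_k/\|b_k\|$, or a fixed unit vector if $b_k=0$. Take a fresh $\zeta_k\sim\mathcal N(0,1)$, regarded as part of round $k$, and define

$$\tilde\omega_k=\omega_k+\big(\zeta_k-\langle\omega_k,\hat b_k\rangle\big)\hat b_k,\qquad e_k=Y_k\big(\langle\omega_k,\hat b_k\rangle-\zeta_k\big)\hat b_k .$$

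Then $g_k=Y_k\tilde\omega_k+e_k$. We have resampled the only coordinate of $\omega_k$ on which $Y_k$ depends. Hence $\tilde\omega_k$ is standard Gaussian and independent of the past and $Y_k$. A direct calculation gives

$$\mathbb E_ke_k=\mathbb E_kb_k=\frac{\nabla F(\theta_k)}G,\qquad\mathbb E_k\|e_k\|^2=4\,\mathbb E_k\|b_k\|^2+2\,\mathbb E_k\varepsilon_k^2\le4\,\mathbb E_kY_k^2\le24\chi .$$

**A moving comparator.** Define

$$M_k=-\alpha\sum_{j<k}I_{j+1}Y_j\tilde\omega_j,\qquad c_k=\alpha^2\sum_{j<k}I_{j+1}Y_j^2\le\tau^2 .$$

The indicator $I_{j+1}$ depends only on the past and $Y_j$. So for each $\lambda\in\mathbb R^d$, the process $\exp(\mathrm i\langle\lambda,M_k\rangle+c_k\|\lambda\|^2/2)$ is a bounded martingale. With an independent standard Gaussian vector $Z'$, it follows that

$$M=M_K+\sqrt{\tau^2-c_K}\,Z'\sim\mathcal N(0,\tau^2I_d),\qquad\mathbb E_kM=M_k .$$

Let $\pi(M)$ be the projection of $M$ onto the closed convex set $S_t$. Put $v=\pi(M)-M$ and $v_k=\mathbb E_kv$. Then $\mathbb E\|v\|^2=\Gamma(\tau)$. By convexity of $S_t$,

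$$u_k:=M_k+v_k=\mathbb E_k\,\pi(M)\in S_t .$$

**The recursion.** Let $z_k=-\alpha\sum_{j<k}I_je_j-v_k$. When $I_k=1$, we have $z_k=\theta_k-u_k$, and therefore $\langle\nabla F(\theta_k),z_k\rangle\ge F(\theta_k)-t$. Since $(v_k)$ is a martingale,

$$\mathbb E\|z_{k+1}\|^2\le\mathbb E\|z_k\|^2-\frac{2\alpha}G\,\mathbb E\big[I_k(F(\theta_k)-t)\big]+48\chi\alpha^2+2\,\mathbb E\|v_{k+1}-v_k\|^2 .$$

We have $z_0=-v_0$ and $\|v_0\|^2+\sum_k\mathbb E\|v_{k+1}-v_k\|^2\le\Gamma(\tau)$. Also $48\chi\alpha^2K=4\tau^2$. Summing over $k$ gives

$$\frac1K\sum_{k<K}\mathbb E\big[I_k(F(\theta_k)-t)\big]\le\frac{G(\Gamma(\tau)+2\tau^2)}{\alpha K}=G\sqrt{\frac{12\chi}K}\Big(2\tau+\frac{\Gamma(\tau)}\tau\Big).\tag{12}$$

Jensen's inequality gives $\mathrm{dist}(0,S_t)\le\sqrt{\Gamma(\tau)}$, so $F(0)-t\le G\sqrt{\Gamma(\tau)}$. By convexity,

$$F(\hat\theta)\le\frac1K\sum_{k<K}\big[I_kF(\theta_k)+(1-I_k)F(0)\big].$$

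Hence $\mathbb EF(\hat\theta)-t$ is at most the right side of (12) plus $12G\sqrt{\Gamma(\tau)}/K$. The claim follows from $2\sqrt\Gamma\le\tau+\Gamma/\tau$, $\chi\ge1$ and $2\sqrt{12}+6<13$. ∎

### D.2 Proof of Theorem 13

If $0\in S_t$, take $\alpha=0$. Otherwise put $D_0=2(B+1)$. Lemma 5 gives $P_\Pi(U^{-1}S_t)\ge e^{-D_0}$ for every orthogonal $U$. Averaging over a uniformly random $U$, we find a radius $\varrho>0$ such that $S_t$ covers at least a fraction $e^{-D_0}$ of the sphere of radius $\varrho$.

Set $\tau_0=\varrho/\sqrt d$. The norm and direction of $Z$ are independent, and

$$\mathbb E(\|Z\|-\sqrt d)^2\le\mathbb E(\|Z\|^2-d)^2/d=2 .$$

Hence $\tau_0Z$ lies within $2\tau_0$ of $S_t$ with probability at least $e^{-D_0}/2$. Applying (11) to this neighborhood of $S_t$ gives

$$\sqrt{\Gamma(\tau_0)}\le m\tau_0,\qquad m=2+\sqrt{2(D_0+1)} .$$

Choose $\tau=\min(\tau_0,R/m)$. If $\tau<\tau_0$, convexity of the distance to $S_t$ gives

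$$\sqrt{\Gamma(\tau)}\le\frac\tau{\tau_0}\sqrt{\Gamma(\tau_0)}+R\le2m\tau .$$

In both cases, $\tau+\Gamma(\tau)/\tau\le5m^2\tau\le5mR$. Theorem 12 completes the proof. ∎

## Appendix E. Lower Bounds

### E.1 Proof of Theorem 14

Let $K\le c\kappa B$ be the number of queries, and set

$$M=2^B,\qquad b=\log M,\qquad t=\frac{\sqrt b}{40},\qquad d=\Big\lfloor\frac{(\kappa-1)t^2}{16}\Big\rfloor,\qquad n=K+1,\qquad\vartheta=\frac{8(n+b)}d .$$

Then $d$ is of order $\kappa B$. By choosing the constants in the theorem, we can make $\vartheta$, $1/b$ and $\log(d+1)/b$ smaller than any prescribed absolute constant. In particular, $n\le d$.

We use two standard facts (Davidson and Szarek, 2001). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. A standard Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$.

**The codebook.** There are vectors $v_1,\dots,v_M\in\mathbb R^d$ with the following properties, where $H(z)=\max_j\langle z,v_j\rangle$.

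1. Every $v_j$ has norm at most $2$.
2. For $z\sim\mathcal N(0,I_d)$, with probability at least $0.99$, both $\|z\|\le2\sqrt d$ and $H(z)\ge\sqrt b/2$.
3. For every orthogonal projection $\mathsf P$ of rank at most $n$, fewer than $d$ indices $j$ satisfy $\|\mathsf Pv_j\|^2>\vartheta$.

To see this, draw the $v_j$ independently from $\mathcal N(0,I_d/d)$. Property 1 fails with probability at most $Me^{-d/2}$.

Given $z$, the products $\langle z,v_j\rangle$ are independent normals with variance $\|z\|^2/d$. With probability tending to one, $\sqrt d/2\le\|z\|\le2\sqrt d$ and the maximum of $M$ standard normals exceeds $\sqrt{\log M}$. The event in property 2 therefore has joint probability at least $0.999$. By Markov's inequality, property 2 holds with probability at least $0.9$ over the codebook.

For property 3, fix $d$ indices and let $\mathsf V$ be the matrix of the corresponding columns $\sqrt d\,v_j$. The function $\max_{\mathsf P}\|\mathsf P\mathsf V\|_{\mathrm F}$ is 1-Lipschitz in $\mathsf V$ and has mean at most $2\sqrt{nd}$. It exceeds $2\sqrt{nd}+2\sqrt{bd}$ with probability at most $e^{-2bd}$. There are at most $e^{bd}$ sets of $d$ indices. So with probability at least $1-e^{-bd}$, every such set and every $\mathsf P$ satisfy

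$$\sum_j\|\mathsf Pv_j\|^2\le4(\sqrt n+\sqrt b)^2\le d\vartheta .$$

This implies property 3. Fix a codebook with all three properties, and let $\mathcal C$ be its convex hull.

**The functions.** With $\psi(x)=2dx^2/t$ and $\mu=t/4$, define

$$F_z(\theta)=-\langle z,\theta\rangle+\psi\big(\mathrm{dist}(\theta,\mathcal C)\big)+\frac\mu2\|\theta\|^2 .$$

The family consists of the $F_z$ with $\|z\|\le2\sqrt d$. Their condition number is at most $1+16d/t^2\le\kappa$. For every such $z$ and every $\theta$,

$$F_z(\theta)\ge-H(z)+\min_{x\ge0}\big(\psi(x)-2\sqrt d\,x\big)=-H(z)-\frac t2.\tag{13}$$

The gradient at $v_1$ reveals $z$. The protocol uploads an index $j^*$ attaining $H(z)$ and outputs $v_{j^*}$. By property 1,

$$F_z(v_{j^*})\le-H(z)+\frac t2.\tag{14}$$

Together with (13), this proves (i).

**What the queries reveal.** Fix the algorithm's randomness and run it, for at most $K$ queries, with $z\sim\mathcal N(0,I_d)$. Count its output $\hat\theta$ as one more query. A query at $\theta$ reveals exactly $\langle z,\theta\rangle$.

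Orthonormalize the queries in order, padding when necessary, to obtain $o_1,\dots,o_n$. Put $\zeta_l=\langle z,o_l\rangle$. The vector $o_l$ is determined by $\zeta_1,\dots,\zeta_{l-1}$, and given these, $\zeta_l$ is standard normal. Let $\hat z=\sum_l\zeta_lo_l$. Then $\|\hat z\|\le\|z\|$ and $F_z(\hat\theta)=F_{\hat z}(\hat\theta)$.

We show that $H(\hat z)$ is small. Put $V_j(l)=\sum_{l'\le l}\langle o_{l'},v_j\rangle^2$, and split

$$\langle\hat z,v_j\rangle=\sum_l\zeta_l\langle o_l,v_j\rangle=X_j+X_j',$$

where $X_j$ contains the terms with $V_j(l)\le\vartheta$.

A sum $\sum_lc_l\zeta_l$ with predictable coefficients and $\sum_lc_l^2\le\sigma^2$ has moment generating function at most $e^{\lambda^2\sigma^2/2}$. The maximum of zero and $m$ such sums therefore has mean at most $\sqrt{2\sigma^2\log(m+1)}$. This applies to $X_1,\dots,X_M$ with $\sigma^2=\vartheta$.

By property 3, fewer than $d$ of the processes $V_j$ ever exceed $\vartheta$. List their indices as $j_1,j_2,\dots$ in the order of crossing, breaking ties by index. Whether $j_m$ crosses at step $l$, and its identity if it does, are known before $\zeta_l$ is revealed. Hence $X'_{j_m}$ is also a sum with predictable coefficients, with $\sigma^2=4$. We take it to be zero if there is no $m$-th crossing. All other $X'_j$ vanish. Consequently,

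$$\mathbb E\max(0,H(\hat z))\le\sqrt{2\vartheta\log(M+1)}+\sqrt{8\log(d+1)}\le\frac{\sqrt b}{40}.$$

By Markov's inequality, $H(\hat z)\le\sqrt b/4$ with probability at least $0.9$.

Combine this with property 2, with (13) applied to $\hat z$, and with (14). With probability at least $0.89$, the function $F_z$ belongs to the family and

$$F_z(\hat\theta)-F_z(v_{j^*})\ge H(z)-H(\hat z)-t\ge\frac{\sqrt b}4-t=9t .$$

Averaging over the algorithm's randomness and fixing a suitable $z$ proves (ii).

**The Lipschitz family.** Take $\mu=0$, and continue $\psi$ linearly from the point where its slope is $3\sqrt d$. The functions are smooth, convex and Lipschitz with $G=5\sqrt d$, and they attain their minima. Inequalities (13) and (14) still hold, so the same proof applies. Here $R=2$ and $G^2R^2/t^2=100d/t^2$, which is of order $\kappa$. ∎

### E.2 Proof of Theorem 15

Let $M=2^B$. Let $v$ be one of the first $M$ basis vectors, and let $v'$ be a unit vector in the span of the last $M$. Let $\mathcal T$ be the set of points at distance less than $1/4$ from the segment $[v,v']$.

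Choose a smooth cutoff $\beta$ that equals one on the segment and is supported in $\mathcal T$. It can be taken as a fixed function of the coordinate along the segment, multiplied by a fixed function of the squared distance to its line. Its first two derivatives are then bounded by absolute constants.

Let $\Psi$ be the time-one flow of the vector field $\beta(\theta)(v'-v)$. It is the identity outside $\mathcal T$, maps $\mathcal T$ onto itself, and sends $v$ to $v'$. By Grönwall's inequality, its first two derivatives and the inverse of its Jacobian are bounded by absolute constants. Hence

$$F(\theta)=\tfrac12\|\Psi(\theta)-v'\|^2$$

has a bounded Hessian and satisfies $\|\nabla F\|^2\ge cF$. Its minimizer is $v$, which a device can describe with $B$ bits. Outside $\mathcal T$, it equals $F_0(\theta)=\frac12\|\theta-v'\|^2\ge1/32$.

Choose $v$ and $v'$ independently and uniformly. Count the output as a query, so that there are $n\le M/200$ queries. The runs on $F$ and $F_0$ agree until a query falls in $\mathcal T$, so it suffices to bound the probability of this event on $F_0$. Every $\theta\in\mathcal T$ satisfies $\|\theta\|\le5/4$ and $\langle\theta,v+v'\rangle>1/2$. Thus $\langle\theta,v\rangle>1/4$ or $\langle\theta,v'\rangle>1/4$.

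The run on $F_0$ is independent of $v$. A vector of norm at most $5/4$ has at most 25 coordinates above $1/4$. So the first alternative occurs with probability at most $25n/M$.

Each value of $F_0$ reveals one linear measurement of $v'$. By rotation invariance, the coordinates of $v'$ along successive orthonormalized measurement directions have the same joint law as its coordinates in a fixed basis. The projection of $v'$ onto these directions therefore has expected squared norm at most $n/M$. The second alternative forces this norm to exceed $1/5$, which has probability at most $25n/M$.

The algorithm thus enters $\mathcal T$ with probability at most $50n/M\le1/4$. Otherwise its output has gap at least $1/32$. ∎
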